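# A SHORT PROOF OF THE CONTINUOUS LIMIT OF THE DUAL WARDROP PROBLEM ON PLANAR CARTESIAN NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baillon and Carlier proved that the dual formulation of the Wardrop equilibrium problem on a square grid in a smooth bounded planar domain Γ-converges, for the weak $L^p$ topology, as the mesh tends to zero. They assume that the transport plans converge weakly and that the rescaled dual costs are continuous in space with growth of order $p>2$. We give a simpler proof under the same assumptions. Mollifying a discrete metric gives a continuous metric with larger travel costs and the same weak limit. Averaging an $L^p$ metric along translated arcs gives an explicit recovery family. No discrete Morrey inequality, Hamilton-Jacobi comparison principle or diagonal argument is needed.

*Mathematics Subject Classification.* Primary: 49J45; Secondary: 90C35, 90C46.

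*Key words and phrases.* Wardrop equilibria, traffic congestion, Γ-convergence, interpolation.

## 1. Introduction.

On a congested network, the time needed to cross an arc grows with the traffic on it. Following Wardrop [8], one says that traffic is at equilibrium when every route in use is a fastest one. Beckmann, McGuire and Winsten [2] identified these equilibria with the solutions of a convex program. The dual of this program has one unknown per arc, and its objective is a local convex term minus the total cost of travelling along shortest paths. Baillon and Carlier [1, Theorem 3.4] found the Γ-limit of this objective on fine square grids in a smooth bounded planar domain, for convergent transport plans and dual costs with growth $p>2$. The limit is an anisotropic version of the dual problem of Carlier, Jimenez and Santambrogio [5].

The difficulty lies in the shortest-path term, because the metrics converge only weakly in $L^p$. For the Γ-liminf inequality, the proof in [1] establishes a discrete Morrey inequality, extends the discrete travel costs to Hölder functions and extracts a limit. It then shows that this limit is a Sobolev function, shows that it is a weak subsolution of a Hamilton-Jacobi equation, and concludes with a comparison lemma. The Γ-limsup inequality is obtained for continuous metrics first and then by a diagonal argument. Both halves rely on [1, Lemma 3.1], which is adapted from Lemmas 3.4 and 3.5 of [5]. The only other proof we know is Hatchi's extension [7] to more general networks, which follows the same plan. Such networks are not considered here.

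Our purpose is to replace all these steps by two comparisons, each made at a fixed mesh size. For the first, we place the cost of each arc on the cell wall that the arc crosses, and we mollify. The result is a continuous metric for which no curve is cheaper than the best discrete path. The Γ-liminf inequality then follows from the concavity of travel costs with respect to the metric. For the second, we average an $L^p$ metric over translates of each arc. This lowers travel costs by at most $O(\varepsilon^{1-2/p})$, and Jensen's inequality controls the local term, so the averages form a recovery family.

Several ingredients come from earlier work. The Hölder estimate for continuous metrics and the use of Mazur's lemma are Proposition 3.2 and Remark 3.3 of [5]. Averaging over parallel curves appears in the proof of [5, Lemma 3.4]. The lower bound for the local term is the duality argument of [1, Lemma 4.1]. Interpolations that turn differences into derivatives are classical, for instance for splines and Whitney forms [9]. What we add is the pair of comparisons, Propositions 4.1 and 4.3. We prove everything we use except for textbook results, and we include the details near the boundary.

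Section 2 describes the discrete problem. Section 3 lists the assumptions, constructs the limit functional and states the theorem, which is proved in section 4.

## 2. The discrete model.

### 2.1. Network and travel costs.

**Domain:** Let $\Omega\subset\mathbb R^2$ be open, bounded and connected, with smooth boundary. Let $b$ be the signed distance to $\partial\Omega$, positive in $\Omega$. This function is 1-Lipschitz, and near $\partial\Omega$ it is smooth with $|\nabla b|=1$ (see [6, §14.6]).

**Nodes and arcs:** The set of nodes is $\Omega_\varepsilon:=\varepsilon\mathbb Z^2\cap\overline\Omega$, and the directions are
$$v_1=(1,0),\quad v_2=(0,1),\quad v_3=-v_1,\quad v_4=-v_2.$$
The pair $(z,v_i)$ is an arc, from $z$ to $z+\varepsilon v_i$, when both these points are nodes. A path is a finite sequence of consecutive arcs.

**Metrics:** A discrete metric is a family $\xi^\varepsilon=(\xi_i^\varepsilon(z))$ of nonnegative numbers indexed by $z\in\Omega_\varepsilon$ and $i\in\{1,\dots,4\}$. Crossing the arc $(z,v_i)$ takes time $\varepsilon\xi^\varepsilon_i(z)$. The travel cost between two nodes is
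$$c^\varepsilon_{\xi^\varepsilon}(x,y):=\min_{\sigma}\sum_{(z,v_i)\subset\sigma}\varepsilon\,\xi_i^\varepsilon(z),\tag{2.1}$$
where $\sigma$ runs over the loop-free paths from $x$ to $y$. This quantity is written $\varepsilon T^\varepsilon_{\xi^\varepsilon}(x,y)$ in [1]. Erasing a loop does not increase the cost, so (2.1) satisfies the triangle inequality.

We need one geometric fact about the network.

**Lemma 2.1.** *Fix an integer $K\ge1$. For $\varepsilon$ small enough, every point of $\overline\Omega$ is within $3\varepsilon$ of a node, and any two nodes at distance at most $K\varepsilon$ are joined by a path of at most $6K$ arcs.*

*Proof.* Let $x\in\overline\Omega$. If $b(x)\ge K\varepsilon$, put $h=0$. Otherwise choose $i$ with $\nabla b(x)\cdot v_i\ge1/\sqrt2$ and put $h=2K\varepsilon v_i$. For $\varepsilon$ small, uniformly in $x$, we then have $\nabla b\cdot v_i\ge1/2$ on $\overline B(x,3K\varepsilon)$. In both cases $b(x+h)\ge K\varepsilon$, so the disc $D:=\overline B(x+h,K\varepsilon)$ lies in $\overline\Omega$. Taking $K=1$ gives the first claim, since $D$ contains a lattice point.

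Now let $x,y$ be nodes with $|x-y|\le K\varepsilon$. The segments $[x,x+h]$ and $[y,y+h]$ lie in $\overline\Omega$, because $b$ does not decrease along them. Joining $x+h$ to $y+h$ by a horizontal and a vertical segment in $D$ completes the path. □

From now on $\varepsilon$ is small enough for the lemma to apply with $K=12$. Any two nodes are linked by a chain of points of $\overline\Omega$ with steps at most $\varepsilon$, hence by a chain of nodes with steps at most $7\varepsilon$. The network is therefore connected, and (2.1) is finite.

### 2.2. The dual problem.

The demand is a nonnegative measure $\gamma^\varepsilon$ on $\Omega_\varepsilon\times\Omega_\varepsilon$, called the transport plan. When a mass $m$ uses the arc $(z,v_i)$, the crossing time is $\varepsilon g_i(z,m/\varepsilon)$. Set
$$G_i(x,m):=\int_0^m g_i(x,s)\,ds,\qquad H_i(x,t):=\sup_{m\ge0}\{mt-G_i(x,m)\}\quad(t\ge0).$$
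The dual Wardrop problem [1, (3.6)] is the minimization, over discrete metrics, of $J^\varepsilon:=I_0^\varepsilon-I_1^\varepsilon$, where
$$I_0^\varepsilon(\xi^\varepsilon):=\varepsilon^2\sum_{z\in\Omega_\varepsilon}\sum_{i=1}^4H_i(z,\xi_i^\varepsilon(z)),\qquad I_1^\varepsilon(\xi^\varepsilon):=\int c^\varepsilon_{\xi^\varepsilon}\,d\gamma^\varepsilon.\tag{2.2}$$

## 3. The Γ-convergence result.

### 3.1. Assumptions.

The following are the hypotheses (3.1), (3.2) and (3.9) of [1]. The scaling in the second one is already built into (2.2).

**(A1)** As $\varepsilon\to0^+$, the plans $\gamma^\varepsilon$ converge weakly star to a finite nonnegative measure $\gamma$ on $\overline\Omega\times\overline\Omega$.

**(A2)** Each $g_i:\overline\Omega\times\mathbb R_+\to\mathbb R_+$ is continuous, and nondecreasing in its second variable.

**(A3)** Each $H_i$ is continuous in its first variable, and there are $p>2$ and $0<\lambda\le\Lambda$ such that
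$$\lambda(t^p-1)\le H_i(x,t)\le\Lambda(t^p+1),\qquad\forall(x,t)\in\overline\Omega\times\mathbb R_+.$$

Note that $H_i(x,\cdot)$ is convex and nonnegative. We put $\alpha:=1-2/p$. The letter $C$ stands for constants depending only on $\Omega$ and $p$.

### 3.2. The limit functional.

Let $L^p_+:=L^p(\Omega,\mathbb R_+^4)$ and $\mathcal C_+:=C(\overline\Omega,\mathbb R^4_+)$. For $\zeta\in\mathcal C_+$ define
$$c_\zeta(x,y):=\inf_\sigma\int_0^1\sum_{i=1}^4\zeta_i(\sigma(s))\,(\dot\sigma(s)\cdot v_i)_+\,ds,\tag{3.1}$$
where $\sigma$ runs over the absolutely continuous curves from $x$ to $y$ in $\overline\Omega$. This cost is finite, vanishes on the diagonal and satisfies the triangle inequality. As an infimum of linear functions of $\zeta$, it is concave in $\zeta$. For $\xi\in L^p_+$, define as in [1, 5]
$$\mathcal A(\xi):=\Big\{\lim_nc_{\zeta_n}\text{ in }C(\overline\Omega\times\overline\Omega)\ :\ \zeta_n\in\mathcal C_+,\ \zeta_n\to\xi\text{ in }L^p\Big\},\qquad\overline c_\xi:=\sup_{c\in\mathcal A(\xi)}c.$$
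The limit functional is $J:=I_0-I_1$, where
$$I_0(\xi):=\sum_{i=1}^4\int_\Omega H_i(x,\xi_i(x))\,dx,\qquad I_1(\xi):=\int_{\overline\Omega\times\overline\Omega}\overline c_\xi\,d\gamma.\tag{3.2}$$

We shall use the usual extension by reflection. Fix a small $\delta>0$ and let $V:=\{b>-\delta\}$. Define $r:V\to\overline\Omega$ as the identity on $\overline\Omega$ and as $x\mapsto x-2b(x)\nabla b(x)$ on $V\setminus\overline\Omega$. This map is Lipschitz, say with constant $\kappa$, and it is bi-Lipschitz on $V\setminus\overline\Omega$. Hence the formulas
$$\widetilde\xi_i:=\xi_i\ \text{ on }\overline\Omega,\qquad\widetilde\xi_i:=\kappa\sum_{j=1}^4\xi_j\circ r\ \text{ on }V\setminus\overline\Omega$$
define a bounded linear map $\xi\mapsto\widetilde\xi$ from $L^p(\Omega,\mathbb R^4)$ to $L^p(V,\mathbb R^4)$.

**Lemma 3.1.** *Let $\zeta\in\mathcal C_+$ and $x\in\overline\Omega$, and put $u:=c_\zeta(x,r(\cdot))$. If $h>0$ and $[y,y+hv_i]\subset V$, then*
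$$u(y+hv_i)-u(y)\le h\int_0^1\widetilde\zeta_i(y+shv_i)\,ds.\tag{3.3}$$
*Moreover, for all $x,y,x',y'\in\overline\Omega$,*
$$|c_\zeta(x,y)-c_\zeta(x',y')|\le C\|\zeta\|_{L^p}\big(|x-x'|^\alpha+|y-y'|^\alpha\big).\tag{3.4}$$

*Proof.* Consider the curve $\sigma(s):=r(y+shv_i)$. Its velocity is $hv_i$ for almost every $s$ such that $y+shv_i\in\overline\Omega$, and has norm at most $\kappa h$ elsewhere. Its cost in (3.1) is thus at most the right-hand side of (3.3), and (3.3) follows from the triangle inequality.

By (3.3), $u$ is locally Lipschitz on $V$ and $\partial_{v_i}u\le\zeta_i$ a.e. in $\Omega$ for the four directions. Hence $\|\nabla u\|_{L^p(\Omega)}\le C\|\zeta\|_{L^p}$. Morrey's inequality on the smooth connected domain $\Omega$ [4, Chapter 9] reads
$$|u(y)-u(x)|\le C\|\nabla u\|_{L^p(\Omega)}|x-y|^\alpha,\qquad y\in\overline\Omega.$$
Since $u(x)=0$, we get $c_\zeta(x,y)\le C\|\zeta\|_{L^p}|x-y|^\alpha$. The triangle inequality then gives (3.4). □

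By (3.4) and Ascoli's theorem, if $(\zeta_n)\subset\mathcal C_+$ is bounded in $L^p$, then $(c_{\zeta_n})$ has a uniformly convergent subsequence. In particular $\mathcal A(\xi)$ is nonempty. Its elements vanish on the diagonal and satisfy (3.4) with $\|\xi\|_{L^p}$ in place of $\|\zeta\|_{L^p}$. Their supremum $\overline c_\xi$ is therefore finite and continuous.

The next observation is due to Carlier, Jimenez and Santambrogio [5, Remark 3.3].

**Lemma 3.2.** *If $\zeta_n\in\mathcal C_+$ converges weakly in $L^p$ to $\xi$ and $c_{\zeta_n}\to c$ uniformly, then $c\le\overline c_\xi$.*

*Proof.* By Mazur's lemma [4, Chapter 3], there are finite convex combinations $\zeta_n'=\sum_{k\ge n}t_{n,k}\zeta_k$ that converge strongly to $\xi$. Concavity gives $c_{\zeta'_n}\ge\sum_{k\ge n}t_{n,k}c_{\zeta_k}$, and the right-hand side tends to $c$. A subsequence of $(c_{\zeta_n'})$ converges uniformly, and its limit is an element of $\mathcal A(\xi)$ lying above $c$. □

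### 3.3. Statement of the theorem.

**Definition 3.3.** *For discrete metrics $\xi^\varepsilon$ and $\xi\in L^p_+$, we write $\xi^\varepsilon\rightharpoonup\xi$ if the norms*
$$\|\xi^\varepsilon\|_{\varepsilon,p}:=\Big(\varepsilon^2\sum_{z\in\Omega_\varepsilon}\sum_{i=1}^4\xi^\varepsilon_i(z)^p\Big)^{1/p}$$
*are bounded and if, for every $i$ and every $\varphi\in C(\overline\Omega)$,*
$$\lim_{\varepsilon\to0^+}\varepsilon^2\sum_{z\in\Omega_\varepsilon}\varphi(z)\,\xi_i^\varepsilon(z)=\int_\Omega\varphi\,\xi_i.$$

**Theorem 3.4** (Baillon and Carlier [1]). *Let $\Omega\subset\mathbb R^2$ be a bounded domain with smooth boundary, and assume (A1), (A2) and (A3). Then $J^\varepsilon$ Γ-converges to $J$ for the weak $L^p$ topology. That is, for every $\xi\in L^p_+$:*

1. *if $\xi^\varepsilon\rightharpoonup\xi$, then $\liminf_{\varepsilon\to0^+}J^\varepsilon(\xi^\varepsilon)\ge J(\xi)$;*
2. *there are discrete metrics $\xi^\varepsilon\rightharpoonup\xi$ such that $\limsup_{\varepsilon\to0^+}J^\varepsilon(\xi^\varepsilon)\le J(\xi)$.*

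## 4. Proof of the Γ-convergence result.

Throughout this section, $Q:=[-\frac12,\frac12)^2$ is the unit cell.

### 4.1. Γ-liminf inequality.

We first pass from discrete metrics to continuous ones without lowering travel costs.

**Proposition 4.1.** *To each discrete metric $\xi^\varepsilon$ one can associate $\eta^\varepsilon\in\mathcal C_+$ in such a way that:*

1. *$c^\varepsilon_{\xi^\varepsilon}\le c_{\eta^\varepsilon}$ on $\Omega_\varepsilon\times\Omega_\varepsilon$;*
2. *$\|\eta^\varepsilon\|_{L^p}\le C\|\xi^\varepsilon\|_{\varepsilon,p}$;*
3. *if $\xi^\varepsilon\rightharpoonup\xi$, then $\eta^\varepsilon$ converges weakly to $\xi$ in $L^p$.*

*Proof.* Fix a smooth probability density $\rho$ with compact support in the interior of $Q$. Let $S_i$ be the side of $Q$ with midpoint $v_i/2$, and set
$$\theta(y):=\int_Q\rho(y-w)\,dw,\qquad k_i(y):=\int_{S_i}\rho(y-w)\,d\mathcal H^1(w).$$
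These are smooth probability densities supported in $(-1,1)^2$, and $\theta(0)=1$. Integrating across $Q$ in the direction $v_i$ gives
$$\partial_{v_i}\theta=k_i(\cdot+v_i)-k_i.\tag{4.1}$$

For $z\in\varepsilon\mathbb Z^2$, let $\pi(z)$ be a node nearest to $z$. Put
$$a_i(z):=\begin{cases}\xi_i^\varepsilon(z)&\text{if }(z,v_i)\text{ is an arc},\\[2pt]\varepsilon^{-1}c^\varepsilon_{\xi^\varepsilon}\big(\pi(z),\pi(z+\varepsilon v_i)\big)&\text{otherwise},\end{cases}$$
and define, for $y\in\overline\Omega$,
$$\eta_i^\varepsilon(y):=\sum_{z\in\varepsilon\mathbb Z^2}a_i(z)\,k_i\Big(\frac{y-z}\varepsilon\Big).\tag{4.2}$$

1\. Fix a node $x$, and set
$$u(z):=c^\varepsilon_{\xi^\varepsilon}(x,\pi(z)),\qquad U(y):=\sum_{z\in\varepsilon\mathbb Z^2}u(z)\,\theta\Big(\frac{y-z}\varepsilon\Big).$$
The function $U$ is smooth and agrees with $u$ on the lattice. The triangle inequality gives $u(z+\varepsilon v_i)-u(z)\le\varepsilon a_i(z)$ for every $z$. By (4.1) and a shift of the summation index,
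$$\partial_{v_i}U(y)=\sum_{z\in\varepsilon\mathbb Z^2}\frac{u(z+\varepsilon v_i)-u(z)}{\varepsilon}\,k_i\Big(\frac{y-z}\varepsilon\Big)\le\eta_i^\varepsilon(y),\qquad y\in\overline\Omega.$$
Let $\sigma$ be an absolutely continuous curve in $\overline\Omega$ from $x$ to a node $y$. Since $\dot\sigma=\sum_i(\dot\sigma\cdot v_i)_+v_i$, we have
$$c^\varepsilon_{\xi^\varepsilon}(x,y)=U(y)-U(x)=\int_0^1\sum_{i=1}^4\partial_{v_i}U(\sigma)\,(\dot\sigma\cdot v_i)_+\le\int_0^1\sum_{i=1}^4\eta_i^\varepsilon(\sigma)\,(\dot\sigma\cdot v_i)_+.$$
Taking the infimum over $\sigma$ proves the first claim.

2\. For $y\in\overline\Omega$, the sum (4.2) has at most four nonzero terms, all with $|z-y|\le2\varepsilon$. For such $z$, Lemma 2.1 shows that $\pi(z)$ is within $5\varepsilon$ of $z$ and that $\pi(z+\varepsilon v_i)$ is within $6\varepsilon$ of $z+\varepsilon v_i$. These two nodes are thus at most $12\varepsilon$ apart, so they are joined by a path of at most $72$ arcs. Consequently
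$$\eta_i^\varepsilon(y)^p\le C\sum_{w\in\Omega_\varepsilon,\ |w-y|\le C\varepsilon}\ \sum_{j=1}^4\xi_j^\varepsilon(w)^p,$$
and it remains to integrate in $y$.

3\. By the second claim, it is enough to test against $\varphi\in C_c(\Omega)$. For small $\varepsilon$, only terms of (4.2) for which $(z,v_i)$ is an arc meet the support of $\varphi$. Hence
$$\int_\Omega\varphi\,\eta_i^\varepsilon=\varepsilon^2\sum_{z\in\Omega_\varepsilon}\xi_i^\varepsilon(z)\int_{\mathbb R^2}\varphi(z+\varepsilon w)\,k_i(w)\,dw.$$
The last integral is $\varphi(z)+o(1)$ uniformly in $z$, and $\varepsilon^2\sum_z\xi^\varepsilon_i(z)$ is bounded. The right-hand side therefore tends to $\int_\Omega\varphi\,\xi_i$. □

*Proof of Theorem 3.4, part 1.* Let $\xi^\varepsilon\rightharpoonup\xi$, and let $\eta^\varepsilon$ be given by Proposition 4.1. Choose $\varepsilon_n\to0$ along which $I_1^\varepsilon(\xi^\varepsilon)$ tends to its upper limit and $c_{\eta^\varepsilon}$ converges uniformly to some $c$. Proposition 4.1, (A1) and Lemma 3.2 give
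$$\limsup_{\varepsilon\to0^+}I_1^\varepsilon(\xi^\varepsilon)\le\lim_n\int c_{\eta^{\varepsilon_n}}\,d\gamma^{\varepsilon_n}=\int c\,d\gamma\le I_1(\xi).\tag{4.3}$$

For the local term, fix $i$ and $\varphi\in C(\overline\Omega,\mathbb R_+)$. From $H_i(z,t)\ge\varphi(z)t-G_i(z,\varphi(z))$ and the convergence of Riemann sums, we obtain
$$\liminf_{\varepsilon\to0^+}\varepsilon^2\sum_{z\in\Omega_\varepsilon}H_i(z,\xi_i^\varepsilon(z))\ge\int_\Omega\big[\varphi(x)\xi_i(x)-G_i(x,\varphi(x))\big]\,dx.$$
By dominated convergence, this extends to every bounded measurable $\varphi\ge0$. Enumerate the nonnegative rationals as $m_1=0,m_2,\dots$, and let $\varphi(x)$ be the first maximizer of $m\mapsto m\xi_i(x)-G_i(x,m)$ among $m_1,\dots,m_n$. The integrand is then nonnegative and increases to $H_i(x,\xi_i(x))$ as $n\to\infty$. Monotone convergence and summation over $i$ give $\liminf_\varepsilon I_0^\varepsilon(\xi^\varepsilon)\ge I_0(\xi)$. Together with (4.3), this proves part 1. □

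**Remark 4.2.** Proposition 4.1 and (3.4) imply $c^\varepsilon_{\xi^\varepsilon}(x,y)\le C\|\xi^\varepsilon\|_{\varepsilon,p}|x-y|^\alpha$. So the bound behind the equi-coercivity of $J^\varepsilon$, used in [1, Corollary 3.5] for the convergence of minimal values, is recovered as a by-product.

### 4.2. Γ-limsup inequality.

Assume $2\varepsilon<\delta$. For $\xi\in L^p_+$ and $z\in\Omega_\varepsilon$, we average $\widetilde\xi_i$ over the translates of the segment $[z,z+\varepsilon v_i]$:
$$(R^\varepsilon\xi)_i(z):=\int_Q\int_0^1\widetilde\xi_i(z+\varepsilon w+s\varepsilon v_i)\,ds\,dw=\frac1{\varepsilon^2}\int_V\widetilde\xi_i(y)\,\omega_i\Big(\frac{y-z}\varepsilon\Big)\,dy.\tag{4.4}$$
Here $\omega_i(y):=\int_0^1\mathbf 1_Q(y-sv_i)\,ds$ is a probability density supported in $B(0,2)$. Its integer translates sum to $1$, because those of $Q$ tile the plane.

**Proposition 4.3.** *Let $\xi\in L^p_+$.*

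1. *On $\Omega_\varepsilon\times\Omega_\varepsilon$ one has $\overline c_\xi\le c^\varepsilon_{R^\varepsilon\xi}+C\|\xi\|_{L^p}\,\varepsilon^\alpha$.*
2. *Let $F:\overline\Omega\times\mathbb R_+\to\mathbb R$ be continuous in its first variable and convex in its second, with $|F(x,t)|\le M(1+t^p)$ for some $M$. Then, for every $i$,*
$$\limsup_{\varepsilon\to0^+}\varepsilon^2\sum_{z\in\Omega_\varepsilon}F\big(z,(R^\varepsilon\xi)_i(z)\big)\le\int_\Omega F(y,\xi_i(y))\,dy.$$

*Proof.* 1. Fix nodes $x,y$ and $\zeta\in\mathcal C_+$. Let $u:=c_\zeta(x,r(\cdot))$, and for each node $z$ let $\overline u(z):=\int_Qu(z+\varepsilon w)\,dw$. Averaging (3.3) shows that every arc satisfies
$$\overline u(z+\varepsilon v_i)-\overline u(z)\le\varepsilon\,(R^\varepsilon\zeta)_i(z).$$
Summing along an optimal path gives $\overline u(y)-\overline u(x)\le c^\varepsilon_{R^\varepsilon\zeta}(x,y)$. Since $|r(z+\varepsilon w)-z|\le\kappa\varepsilon$ for $w\in Q$, (3.4) gives $|\overline u(z)-c_\zeta(x,z)|\le C\|\zeta\|_{L^p}\varepsilon^\alpha$. Using this at $z=x$ and at $z=y$, we find
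$$c_\zeta(x,y)\le c^\varepsilon_{R^\varepsilon\zeta}(x,y)+C\|\zeta\|_{L^p}\,\varepsilon^\alpha.\tag{4.5}$$
For fixed $\varepsilon$, the right-hand side is continuous in $\zeta$ for the $L^p$ norm, since (2.1) is a minimum of finitely many linear functions and (4.4) is bounded and linear. Applying (4.5) along any sequence $\zeta_n\to\xi$ in $L^p$, we see that every $c\in\mathcal A(\xi)$ satisfies
$$c(x,y)\le c^\varepsilon_{R^\varepsilon\xi}(x,y)+C\|\xi\|_{L^p}\,\varepsilon^\alpha.$$
Taking the supremum over $c$ proves the first claim.

2\. By (4.4) and Jensen's inequality,
$$\varepsilon^2\sum_{z\in\Omega_\varepsilon}F\big(z,(R^\varepsilon\xi)_i(z)\big)\le\int_V\ \sum_{z\in\Omega_\varepsilon}\omega_i\Big(\frac{y-z}\varepsilon\Big)F\big(z,\widetilde\xi_i(y)\big)\,dy.$$
The weights $\omega_i((y-z)/\varepsilon)$ vanish unless $|z-y|<2\varepsilon$. Their sum over $\Omega_\varepsilon$ is at most $1$. For small $\varepsilon$ it equals $1$ if $y\in\Omega$ and $0$ if $y\notin\overline\Omega$. The integrand is thus dominated by $M(1+\widetilde\xi_i(y)^p)$, and it converges a.e. to $F(y,\xi_i(y))$ in $\Omega$ and to $0$ outside. Dominated convergence concludes the proof. □

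*Proof of Theorem 3.4, part 2.* Take $\xi^\varepsilon:=R^\varepsilon\xi$ for small $\varepsilon$, and $\xi^\varepsilon:=0$ otherwise. The second claim of Proposition 4.3, with $F(x,t)=t^p$ and with $F(x,t)=\pm\varphi(x)t$ for $\varphi\in C(\overline\Omega)$, shows that $\xi^\varepsilon\rightharpoonup\xi$. With $F=H_i$, it gives
$$\limsup_{\varepsilon\to0^+}I_0^\varepsilon(\xi^\varepsilon)\le I_0(\xi).$$
The first claim, (A1) and the continuity of $\overline c_\xi$ give
$$\liminf_{\varepsilon\to0^+}I_1^\varepsilon(\xi^\varepsilon)\ge\lim_{\varepsilon\to0^+}\int\big(\overline c_\xi-C\|\xi\|_{L^p}\,\varepsilon^\alpha\big)\,d\gamma^\varepsilon=I_1(\xi).$$
Hence $\limsup_{\varepsilon\to0^+}J^\varepsilon(\xi^\varepsilon)\le J(\xi)$. □

For general background on Γ-convergence and its consequences for minimization problems, see [3].
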